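\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\F}{\mathbb F_2}
\newcommand{\bv}{\mathbf v}
\newcommand{\be}{\mathbf e}
\DeclareMathOperator{\im}{im}
\newtheorem{dfn}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\title{Learning shallow quantum states beyond lattices\\ requires an exponential increase in depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, unless $\mathsf{NP}\subseteq\mathsf{BQP}$, no polynomial time algorithm can turn copies of a state prepared in depth $d$, with arbitrary connectivity, into a preparation circuit of depth $2^{d/7}$. This holds for every sufficiently large constant $d$, even if the learner may use any gates and any number of ancillas. In contrast, on a $k$-dimensional lattice Landau and Liu learn a circuit of depth $(2k+1)d$. The proof constructs from a Boolean formula an explicit stabilizer state that has a shallow circuit exactly when the formula is satisfiable. The same construction shows unconditionally that the factor $2k+1$ is optimal, up to a constant, for reconstructing lattice states from local inversions.
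\end{abstract}

\section{Introduction}
Suppose that a quantum state has a shallow preparation circuit. Can a circuit of comparable depth be found efficiently from copies of the state? Landau and Liu~\cite{LL}, and independently Kim, Kim and Ranard~\cite{KKR}, proved that it can on a lattice of any fixed dimension $k$. The algorithm of~\cite{LL} learns a depth-$d$ state as a circuit of depth $(2k+1)d$. Both~\cite{LL} and the earlier work~\cite{HLB} ask what happens on more general geometries. We show that there the depth must increase exponentially.

\begin{thm}[Main result; see Theorems~\ref{thm:detailed} and~\ref{thm:learning}]\label{thm:main}
Assume $\mathsf{NP}\not\subseteq\mathsf{BQP}$, and let $d$ be a sufficiently large constant. No polynomial time quantum algorithm can do the following: given copies of $\ket\psi=U\ket{0^n}$, where $U$ is an unknown depth-$d$ circuit with arbitrary connectivity, output with probability $2/3$ a circuit of depth at most
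\[ 2^{d/7} \]
that prepares $\ket\psi$ to trace distance $1/2$. The output circuit may apply arbitrary 2-qubit gates to arbitrary pairs, and may use and discard any number of ancilla qubits.
\end{thm}

The theorem remains true if $U$ consists of Hadamard and CNOT gates on a graph that is given to the learner and has degree bounded in terms of $d$. It also extends to growing depth. Unless $\mathsf{NP}$ has quasi-polynomial time quantum algorithms, states of depth $7\log\log n$ cannot be learned in quasi-polynomial time as circuits of depth $(\log n)^{1-\epsilon}$.

\paragraph{Approximating quantum circuit complexity.} The difficulty does not come from tomography. It persists when the state is written down.

\begin{cor}[See Theorem~\ref{thm:learning}]\label{cor:test}
For every sufficiently large constant $d$, it is $\mathsf{NP}$-hard to distinguish the following, given a classical description of a stabilizer state $\ket\psi$.
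\begin{itemize}
\item \textbf{Shallow.} A depth-$d$ circuit without ancillas prepares $\ket\psi$ exactly.
\item \textbf{Deep.} Every circuit of depth at most $2^{d/7}$, with any ancillas, has fidelity at most $0.01$ with $\ket\psi$.
\end{itemize}
\end{cor}

In particular, the preparation depth of a stabilizer state is $\mathsf{NP}$-hard to approximate within any constant factor, or even up to a polynomial in the optimal depth.

\paragraph{The overhead on lattices.} A \emph{depth-$d$ local inversion} of a region $B$ is a depth-$d$ lattice circuit, supported within distance $d$ of $B$, that maps $\ket\psi$ to a state of the form $\ket0_B\otimes\ket\phi$. The reconstruction theorem of~\cite{LL} uses the promise on $\ket\psi$ only to obtain such inversions. Thus every state that has them for all regions up to a suitable diameter, depending on $k$ and $d$, can be prepared in depth $(2k+1)d$. Our construction shows that this bound has the right order.

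\begin{thm}[Optimality of local reconstruction]\label{thm:lattice}
Let $k\ge12$, $d\ge4\log k+22$ and $R\ge1$. There is a stabilizer state $\ket\psi$ on a box in $\mathbb Z^k$, with one qubit per site, such that:
\begin{enumerate}
\item every region of diameter at most $R$ has a depth-$d$ local inversion;
\item every lattice circuit of depth at most $kd/100$, with any number of ancillas per site, has fidelity at most $0.01$ with $\ket\psi$.
\end{enumerate}
\end{thm}

\paragraph{Other related works.} Huang et al.~\cite{HLB} learn shallow states in two dimensions, and shallow \emph{unitaries} of any architecture. More recent algorithms treat mixed states on lattices~\cite{Hu} and random brickwork circuits~\cite{AHS}. Proper learning of all-to-all circuits from queries, with a known layout, is studied in~\cite{KW}.

The closest hardness results for learning states come from pseudorandomness~\cite{ZLK,SHH}. They need cryptographic assumptions and a depth that grows with $n$. At constant depth, Gheorghiu~\cite{Ghe} shows that entanglement entropy is hard to estimate, for states whose shallow circuits are public. For synthesis of unitaries, exact Clifford depth minimization is $\mathsf{NP}$-complete for a particular gate set~\cite{LK}. Optimization of general circuits is hard to approximate because it is already hard to test closeness to the identity~\cite{KPP}. Our states are easy to learn as stabilizer states and easy to compare, so the only hard task is to find a shallow circuit.

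We use several established ideas. Tensor products of chain complexes, and twisted versions of them, are standard in quantum coding~\cite{FH,BH,HHO}. Lightcone lower bounds go back at least to~\cite{BHV}. Decoding a low-weight vector into a two-prover strategy follows~\cite{ABSS}, and the hardness of finding light representatives of homology classes was studied in~\cite{CF}. The proof of Lemma~\ref{lem:cube} is an instance of Gromov's filling method~\cite{Gro}, which Karasev~\cite{Kar} applied to colorings of the cube.

\paragraph{Discussion.} Theorem~\ref{thm:main} excludes a learner for general geometries with depth overhead $2^{o(d)}$. It does not exclude a learner whose output has some larger constant depth $D(d)$, or merely polynomial size. We do not settle these questions. Our hard instances have circuits of depth $O(\log n)$ that are easy to find. Also, Theorem~\ref{thm:lattice} limits only what follows from the existence of local inversions. A lattice learner that makes further use of the promise might do better.

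\section{Shallow states vs cheap repairs}
Let $S=\ker T$ for a binary matrix $T$, and let $\ket S$ be the uniform superposition over $S$. Think of the rows of $T$ as parity checks. Call a syndrome $z$ a \emph{defect}, and call any $b$ with $Tb=z$ a \emph{repair} of $z$.

If $\ket S$ has a shallow circuit, then a defect that is locally visible in only a few places has a repair of low weight. Informally, one undoes the circuit, resets the few input qubits that are excited, and runs the circuit again. This is the replacement process of~\cite{LL}, and at depth $D$ it enlarges the affected set by a factor of at most $4^D$. Hence a small defect whose repairs are all heavy gives a depth lower bound.

\paragraph{Our approach.} From a formula with $m$ clauses and a parameter $N$ we build a matrix $T$ and a defect of weight $m^N$. A satisfying assignment gives a change of variables under which $S$ becomes the graph of a matrix with $\mathrm{poly}(N)$ entries per row and column. The state then has depth $O(\log N)$. If the formula is far from satisfiable, every repair is heavier than the defect by a factor $2^{\Omega(N/\log N)}$. We deduce that the depth is then $\Omega(N/\log^2N)$.

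\section{Construction}
\paragraph{Notations.} Logarithms are binary and lattice distances are $\ell_1$ distances.
\begin{itemize}
\item Circuits: a layer consists of 1- and 2-qubit gates with disjoint supports, and all qubits start in $\ket0$. The output $\rho$ is the reduced state on the designated qubits, and its fidelity with $\ket\psi$ is $\bra\psi\rho\ket\psi$. Gates in a lattice circuit act within a site or between adjacent sites.
\item Vectors: all linear algebra outside Hilbert space is over $\F$. Each space has a fixed basis, whose elements are \emph{cells}. We identify a vector with its support and write $|x|$ for its weight. A matrix is \emph{$a$-sparse} if every row and column has weight at most $a$.
\item Complexes: a \emph{complex} is a space with a linear map $\partial$ such that $\partial^2=0$. Elements of $\ker\partial$ are \emph{cycles} and elements of $\im\partial$ are \emph{boundaries}. A tensor product of complexes carries the map $\partial\otimes1+1\otimes\partial$. A \emph{chain map} is a linear map that commutes with $\partial$. Chain maps $w,w'$ are \emph{homotopic via $s$} if $w+w'=\partial s+s\partial$.
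\end{itemize}

We will use a form of the usual parallelization by fan-out~\cite{MN}.

\begin{fact}\label{fact:add}
If $M$ is $2^q$-sparse, then $\ket{x,y}\mapsto\ket{x,y+Mx}$ has a Hadamard--CNOT circuit of depth $2q+3$. It uses $2^q-1$ ancillas per qubit and returns them to $\ket0$.
\end{fact}
\begin{proof}
Put each qubit at the origin of a block of qubits indexed by $\{0,1\}^q$. A binary tree of CNOTs along the edges of this cube copies a bit of $x$ to its entire block in $q$ layers. For a bit of $y$, first apply Hadamards to the ancillas, and then use the same tree with controls and targets exchanged. This encodes the bit as the uniform superposition over strings of that parity. In one middle layer, apply a CNOT between the corresponding blocks for every nonzero entry of $M$, using different qubits for different entries. Finally, undo the encodings.
\end{proof}

\subsection{Overview of the difficulties and ideas}
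\paragraph{Difficulties.} A reduction must hand copies of $\ket\psi$ to the learner. So the state cannot depend on the satisfying assignment, although its shallow circuit must. Moreover, the assignment has to make repairs cheaper by a factor far larger than the lightcones of that circuit.

\paragraph{Key ideas.} We attach a state to a chain map $w$. Replacing $w$ by a homotopic map changes the state only by a simple linear substitution. The reduction knows a map $w$ that increases weights, while a satisfying assignment gives a homotopic map that sends cells to cells. We apply the map $N$ times, each time to a fresh tensor factor. The sparsity of $\partial$ then grows only linearly in $N$. The main work is to show that, without a satisfying assignment, the weight of repairs grows almost exponentially in $N$. This is a parallel repetition statement (Lemma~\ref{lem:heavy}).

\subsection{Cascade states}
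Fix complexes $X,Y$ and an integer $N$. Let
\[ A=\bigoplus_{i=0}^N A_i,\qquad A_i=Y^{\otimes i}\otimes X^{\otimes(N-i)}. \]
We call $A_i$ \emph{level $i$}. The map $\partial$ acts on each level separately. Given linear maps $f_1,\dots,f_N:X\to Y$, let $[f_1,\dots,f_N]$ be the map on $A$ that sends $A_{i-1}$ to $A_i$ by applying $f_i$ to factor $i$, and sends $A_N$ to zero. Every such map is nilpotent.

\begin{dfn}[Cascade state]
For a chain map $w:X\to Y$, put $W=[w,\dots,w]$ and
\[ T(x,y)=\partial x+(1+W)y,\qquad S=\ker T\subseteq A\oplus A. \]
The \emph{cascade state} of $w$ is $\ket S$. It has an $x$-qubit and a $y$-qubit for each cell of $A$.
\end{dfn}

Since $S$ is the graph of $(1+W)^{-1}\partial$, anyone who knows $w$ can prepare $\ket S$ in time polynomial in $\dim A$.

\begin{lem}[Change of variables]\label{lem:change}
Suppose $w_i$ is homotopic to $w$ via $s_i$, for $1\le i\le N$. Put $W'=[w_1,\dots,w_N]$ and $\sigma=[s_1,\dots,s_N]$. For every cycle $z\in A$,
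\begin{equation}\label{eq:change}
T^{-1}(z)=\bigl\{(x+\sigma y,\;y):\ x\in A,\ y=(1+W')^{-1}(z+\partial x)\bigr\}.
\end{equation}
\end{lem}
\begin{proof}
Let $T'(x,y)=\partial x+(1+W')y$. We must show that $T(x+\sigma y,y)=z$ if and only if $T'(x,y)=z$. Applying $\partial$ to either equation gives $\partial y=0$, because $1+W$ and $1+W'$ are invertible chain maps. Also $W+W'=\partial\sigma+\sigma\partial$, since $s_i$ commutes with the terms of $\partial$ on the other factors. Hence $T(x+\sigma y,y)+T'(x,y)=\sigma\partial y=0$.
\end{proof}

We always use the defect $z=\omega^{\otimes N}\in A_0$, where $\omega$ is a cycle of $X$. Taking $x=0$ in~\eqref{eq:change} gives a repair for every choice of the $(w_i,s_i)$. Its components at level $0$ are $x_0=0$ and $y_0=z$. At level $j\ge1$ they are
\begin{equation}\label{eq:repair}
\begin{aligned}
x_j&=w_1\omega\otimes\dots\otimes w_{j-1}\omega\otimes s_j\omega\otimes\omega^{\otimes(N-j)},\\
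y_j&=w_1\omega\otimes\dots\otimes w_{j-1}\omega\otimes w_j\omega\otimes\omega^{\otimes(N-j)}.
\end{aligned}
\end{equation}
On the other hand, every repair $(x,y)$ has $y=(1+W)^{-1}z+\partial(1+W)^{-1}x$, and so
\begin{equation}\label{eq:last}
y_N\in(w\omega)^{\otimes N}+\im\partial.
\end{equation}

\subsection{Repairs and lightcones}
For an input qubit $i$ of a circuit, let $F_i$ be the set of qubits in its forward lightcone. At depth $D$ we have $|F_i|\le2^D$, and each qubit lies in at most $2^D$ of these sets.

\begin{lem}[Lightcone bound]\label{lem:cone}
Let $C$ be a coset of a subspace $S\subseteq\F^n$, and let $\Lambda_0\subseteq[n]$. Let $U$ be a circuit of depth at most $D$ on these $n$ qubits and any ancillas. Let $\Lambda$ be the union of those $F_i$ that meet $\Lambda_0$. Suppose that
\begin{enumerate}
\item[(a)] each $F_i$ disjoint from $\Lambda_0$ is disjoint from some element of $C$;
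\item[(b)] no element of $C$ is contained in $\Lambda$.
\end{enumerate}
Then the output of $U$ has fidelity at most $1-1/(32\cdot2^Dn)$ with $\ket S$.
\end{lem}
\begin{proof}
Write $\Phi=U\ket0$. Choose a unit vector $\ket\phi$ on the ancillas that minimizes $\varepsilon=\|\Phi-\ket S\ket\phi\|$. The fidelity equals $(1-\varepsilon^2/2)^2\le1-\varepsilon^2/2$. Fix $b\in C$ and let $\Phi'=\mathsf X^b\Phi$, where $\mathsf X,\mathsf Z$ denote Pauli operators. For any $b'\in C$ we have $\|\Phi'-\mathsf X^{b'}\Phi\|\le2\varepsilon$, because $\mathsf X^{b+b'}$ fixes $\ket S$.

The projectors $\Pi_i=U\ket1\!\bra1_iU^\dagger$ commute and annihilate $\Phi$, and $\Pi_i$ is supported on $F_i$. Let $J$ be the set of $i$ with $F_i\cap\Lambda_0=\emptyset$. For $i\in J$, take $b'\in C$ disjoint from $F_i$. Then $\Pi_i\mathsf X^{b'}\Phi=0$, so $\|\Pi_i\Phi'\|\le2\varepsilon$. Moreover $\Pi_i\Phi'=0$ unless $F_i$ meets $[n]$, which happens for at most $2^Dn$ inputs. Thus $\Phi''=\prod_{i\in J}(1-\Pi_i)\Phi'$ satisfies
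\[ \|\Phi'-\Phi''\|\le2\varepsilon\sqrt{2^Dn}. \]
We can write $\Phi''=U(\ket0_J\ket\chi_{J^c})$ with $\|\chi\|\le1$. Therefore $\Phi''=O\Phi$, where $O=U\ket\chi\!\bra0_{J^c}U^\dagger$ has norm at most one and is supported on $\Lambda$.

By (b), there is $f\in S^\perp$ disjoint from $\Lambda$ with $f\cdot b=1$. The operator $\mathsf Z^f$ fixes $\ket S$, commutes with $O$, and anticommutes with $\mathsf X^b$. Hence
\[ \|(1-\mathsf Z^f)\Phi''\|\le2\varepsilon,\qquad\|(1-\mathsf Z^f)\Phi'\|\ge2-2\varepsilon. \]
These bounds give $2\le4\varepsilon+4\varepsilon\sqrt{2^Dn}$, so $\varepsilon^2\ge1/(16\cdot2^Dn)$.
\end{proof}

\begin{lem}[Amplification]\label{lem:amp}
Suppose a circuit of depth at most $D$ has $r=160\cdot8^Dn^2$ disjoint output registers of $n$ qubits, each of fidelity at most $1-1/(32\cdot2^Dn)$ with $\ket S$. Then their joint state has fidelity at most $0.01$ with $\ket S^{\otimes r}$.
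\end{lem}
\begin{proof}
The backward lightcone of a register meets those of at most $4^Dn$ registers, counting itself. Greedily choose $160\cdot2^Dn$ registers with disjoint backward lightcones. They are in a product state, whose fidelity with copies of $\ket S$ is at most $e^{-5}$. The fidelity on all registers is no larger.
\end{proof}

\subsection{An example on lattices}
We first apply these tools to a circle.

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
Set $N=\lfloor k/4\rfloor$, $q=\lceil\log2N\rceil\le\log k$, $\ell=\lfloor d/4\rfloor$ and $D=\lfloor kd/100\rfloor$. The hypotheses imply
\[ 2N+2+q\le k,\qquad2q+2\ell+11\le d,\qquad2D<(N-1)\ell. \]
Take an even $L>R+2D+6$. Let $X=Y$ have cells $v_a,e_a$ for $a\in\mathbb Z_L$, with $\partial v_a=e_{a-1}+e_a$ and $\partial e_a=0$. Put $\omega=\sum_av_a$.

Call $\{v_0,e_0\}$ and $\{v_{L/2},e_{L/2}\}$ the two \emph{cuts}. Each cut defines a chain map that sends its vertex to its edge and all other cells to zero. These two maps are homotopic via the coordinate projection onto the arc $e_0,v_1,e_1,\dots,e_{L/2-1},v_{L/2}$. Let $w$ be the map of the first cut, and $\ket S$ its cascade state.

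\emph{Layout.} Place the $2L$ cells of $X$ in cyclic order on the boundary of a square of side $L/2$ in $\mathbb Z^2$, with $v_0$ at a corner. The cuts are at distance at least $L-2$. Use one coordinate plane of $\mathbb Z^k$ for each tensor factor. On another axis, put level $i$ at position $i\ell$. On a further \emph{register axis}, put $x$-qubits at $0$ and $y$-qubits at $2$. Use $q$ more axes for the blocks of Fact~\ref{fact:add}. All other sites hold $\ket0$.

\emph{Local inversions.} Let $B$ have diameter at most $R$. In each plane $i$, one of the cuts has distance more than $2$ from the projection of $B$. Let $w_i$ be its map, and let $s_i$ be zero or the arc projection accordingly. Define $W'$ and $\sigma$ as in Lemma~\ref{lem:change}. Let $U_B$ apply Hadamards to $x$, then add $\partial x$ to $y$, and then add $\sigma y$ to $x$.

We check that $U_B$ has lattice depth at most $d$. Using swaps, a CNOT across a path of length $t$ takes depth $2t-1$. At each level the nonzero entries of $\partial$ are the edges of a product of $N$ even cycles, which has a proper edge coloring with $2N\le2^q$ colors. In the middle layer of Fact~\ref{fact:add}, let the color of an entry select the position in both blocks. These CNOTs can then be routed on disjoint paths of length $3$ through register coordinate $1$. So the first addition takes depth $2q+7$. An entry of $\sigma$ joins a cell to the same cell at the next level. In the level and register coordinates, route it along
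\[ (i\ell,2)\to(i\ell,1)\to(i\ell+\ell-1,1)\to(i\ell+\ell-1,0)\to(i\ell+\ell,0). \]
These paths are disjoint and have length $\ell+2$. The total depth is $2q+2\ell+11$.

By Lemma~\ref{lem:change}, undoing the two additions maps $\ket S$ to the uniform superposition of $\ket{x,Mx}$, where
\[ M=\bigl((1+W')^{-1}+1\bigr)\partial=W'(1+W')^{-1}\partial=(1+W')^{-1}W'\partial. \]
Every nonzero row or column of $W'$ belongs to a cell with some coordinate on a chosen cut. So the rows and columns of $M$ belonging to qubits in $B$ vanish. It follows that $U_B^\dagger\ket S$ is $\ket0$ on $B$. Keeping only the gates of $U_B^\dagger$ in the backward lightcone of $B$ gives a local inversion.

\emph{Lower bound.} Consider a lattice circuit of depth at most $D$. We apply Lemma~\ref{lem:cone} to $C=T^{-1}(z)$, with $\Lambda_0$ the qubits of levels $0$ and $1$. A lightcone $F_i$ has diameter at most $2D$, so its projection to the first plane misses one of the cuts. Let $w_1$ be the map of that cut, and take $w_j=w$ and $s_j=0$ for $j>1$. Outside $\Lambda_0$, the repair~\eqref{eq:repair} lies over that cut. This proves (a).

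Since $2D<(N-1)\ell$, the set $\Lambda$ misses level $N$. Every boundary contains an even number of cells that are products of $N$ edges. As $(w\omega)^{\otimes N}=e_0^{\otimes N}$, equation~\eqref{eq:last} shows that every repair has $y_N\ne0$. This proves (b).

Finally, let $\ket\psi$ consist of as many copies of $\ket S$ as Lemma~\ref{lem:amp} requires, in boxes at mutual distance greater than $R$, with $\ket0$ elsewhere. A region of diameter at most $R$ meets at most one box, so both claims follow.
\end{proof}

\subsection{Cascades from formulas}\label{sec:formula}
Let $\Sigma=\{0,\dots,6\}$. An \emph{instance of degree $\Delta$} is a $\Delta$-regular loopless multigraph $(V,E)$ on $m$ vertices, together with a map $\pi_{e,v}:\Sigma\to\F$ for each incident pair $v\in e$. Each map takes each value three or four times. A labeling $\lambda:V\to\Sigma$ \emph{violates} $e=uv$ if $\pi_{e,u}(\lambda_u)\ne\pi_{e,v}(\lambda_v)$.

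\begin{fact}\label{fact:pcp}
There is $\eta>0$ for which it is $\mathsf{NP}$-hard to distinguish instances of degree $12$ that are \emph{satisfiable} (some labeling violates no edge) from those that are \emph{frustrated} (every labeling violates at least an $\eta$ fraction of the edges).
\end{fact}
\begin{proof}
Consider formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some $\eta_0>0$, it is $\mathsf{NP}$-hard to distinguish satisfiable formulas from those in which every assignment falsifies an $\eta_0$ fraction of the clauses~\cite[Section~2.1]{Fei}. Take the clauses as vertices and their seven satisfying assignments as labels. For each variable, join every pair of clauses containing it by an edge that compares its values. This gives $6m$ edges. A labeling that violates $t$ edges is inconsistent on at most $t$ variables, so it yields an assignment that falsifies at most $5t$ clauses. Take $\eta=\eta_0/30$.
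\end{proof}

We repeat every edge $N$ times, which preserves both cases. From now on $\Delta=12N$.

Let $X$ have cells $V\sqcup E$, with $\partial v=\sum_{e\ni v}e$ and $\partial e=0$. The vector $\omega=\sum_vv$ is a cycle.

To define $Y$, we attach a tree of labels to each cell of $X$. Let $\mathcal K$ be the complex with \emph{points} $[a]$ for $a\in\Sigma$ and \emph{arcs} $\bar a$ for $a\ne0$, where $\partial\bar a=[a]+[0]$ and $\partial[a]=0$. We write $\bar0$ for the zero vector. Let $I$ be the complex with points $[0],[1]$ and one arc $\iota$, where $\partial\iota=[0]+[1]$. Each $\pi=\pi_{e,v}$ extends to a chain map $\mathcal K\to I$ by $[a]\mapsto[\pi(a)]$ and $\bar a\mapsto(\pi(a)+\pi(0))\iota$. The cells of $Y$ are the pairs $(v,\kappa)$ with $\kappa$ a cell of $\mathcal K$, and $(e,\kappa)$ with $\kappa$ a cell of $I$. Extending this notation linearly in $\kappa$, set
\[ \partial(v,\kappa)=(v,\partial\kappa)+\sum_{e\ni v}(e,\pi_{e,v}\kappa),\qquad\partial(e,\kappa)=(e,\partial\kappa). \]
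Then $\partial^2=0$. Each of $X$ and $Y$ has at most $(13+18N)m\le31Nm$ cells.

For a labeling $\lambda$ and bits $\beta:E\to\F$, define maps $X\to Y$ by
\begin{align*}
w_{\lambda,\beta}(v)&=(v,[\lambda_v])+\sum_{e\ni v}\bigl(\pi_{e,v}(\lambda_v)+\beta_e\bigr)(e,\iota),&w_{\lambda,\beta}(e)&=(e,[\beta_e]),\\
s_{\lambda,\beta}(v)&=(v,\bar\lambda_v),&s_{\lambda,\beta}(e)&=\beta_e\,(e,\iota).
\end{align*}
The reduction uses the cascade state of $w=w_{0,0}$.

\begin{lem}\label{lem:hom}
Every $w_{\lambda,\beta}$ is a chain map, and it is homotopic to $w$ via $s_{\lambda,\beta}$.
\end{lem}
\begin{proof}
For bits $a,b$ we have $[a]+(a+b)\partial\iota=[b]$. Thus $\partial w_{\lambda,\beta}(v)=\sum_{e\ni v}(e,[\beta_e])=w_{\lambda,\beta}(\partial v)$, and both compositions vanish on edges. With $s=s_{\lambda,\beta}$,
\begin{align*}
(\partial s+s\partial)v&=(v,[\lambda_v]+[0])+\sum_{e\ni v}\bigl(\pi_{e,v}(\lambda_v)+\pi_{e,v}(0)+\beta_e\bigr)(e,\iota),\\
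(\partial s+s\partial)e&=(e,[\beta_e]+[0]).
\end{align*}
These are the values of $w_{\lambda,\beta}+w$.
\end{proof}

\section{Detailed analysis}
This section proves the reduction behind our hardness results.

\begin{thm}[The reduction]\label{thm:detailed}
There is $c>0$ such that the following holds for every sufficiently large power of two $N$. From an instance of degree $12$ with $m$ vertices, one can compute in time $(Nm)^{O(N)}$ a Hadamard--CNOT circuit for a state $\ket\psi$ on $n\ge2^N$ qubits, and a graph $\mathcal G$ of degree $2^{O(N)}$ on these qubits, with the following properties.
\begin{itemize}
\item If the instance is satisfiable, then $\ket\psi=U\ket{0^n}$ for a Hadamard--CNOT circuit $U$ on $\mathcal G$ of depth at most $6\log N+13$.
\item If the instance is frustrated, then every circuit of depth at most $cN/\log^2N$, with any connectivity and any ancillas, has fidelity at most $0.01$ with $\ket\psi$.
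\end{itemize}
\end{thm}

\subsection{A satisfying labeling gives a shallow circuit}\label{sec:yes}
Suppose $\lambda$ violates no edge, and let $\beta_e$ be the common value on $e$. Then $w'=w_{\lambda,\beta}$ sends $v$ to $(v,[\lambda_v])$ and $e$ to $(e,[\beta_e])$. Both $w'$ and $s_{\lambda,\beta}$ are $1$-sparse. Use them for every $i$ in Lemma~\ref{lem:change}, so that $W'$ and $\sigma$ are $1$-sparse too.

The map $\partial$ is $(\Delta+2)$-sparse on $X$ and on $Y$. Hence
\[ M=(1+W')^{-1}\partial=\sum_{j=0}^N(W')^j\partial \]
has sparsity at most $(N+1)N(12N+2)\le16N^3$, for $N\ge4$. By~\eqref{eq:change} with $z=0$, we prepare $\ket S$ by applying Hadamards to $x$, adding $Mx$ to $y$, and adding $\sigma y$ to $x$. The first and last steps take one layer each. By Fact~\ref{fact:add} with $q=3\log N+4$, the total depth is $6\log N+13$.

The possible gate locations are known without $\lambda$. Each cell of $A$ \emph{lies over} a tuple in $(V\sqcup E)^N$, obtained by forgetting its level and labels. The maps $W'$ and $\sigma$ preserve this tuple. The map $\partial$ either preserves it or replaces one vertex by an incident edge. Let $\mathcal G$ join two qubits when their blocks belong to cells whose tuples are equal or related in this way. There are at most $(N+1)13^N$ cells over a tuple, and a tuple is related to at most $N\Delta$ others. So $\mathcal G$ has degree $2^{O(N)}$.

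\subsection{A popular label on the cube}
Let $Q_1$ be the complex with cells $u,v,e$, where $\partial u=\partial v=e$ and $\partial e=0$. The cells of $Q=Q_1^{\otimes N}$ are the faces of an $N$-cube. A \emph{$p$-face} has $p$ factors equal to $e$, and a $0$-face is a \emph{corner}. Note that $\partial$ raises the dimension of a face. The dimension of a cell $\kappa$ of $I^{\otimes N}$ is its number of arcs, and $\partial$ lowers it.

Write $\tau\in Q\otimes I^{\otimes N}$ as $\sum_\kappa\tau_\kappa\otimes\kappa$. Fix a corner, and let $\theta(\tau)$ be the parity of the number of $0$-dimensional $\kappa$ for which $\tau_\kappa$ contains that corner. The functional $\theta$ vanishes on boundaries. Indeed, a boundary in $Q$ contains no corner, and a boundary in $I^{\otimes N}$ contains an even number of $0$-dimensional cells.

\begin{lem}\label{lem:cube}
Let $\tau$ be a cycle with $\theta(\tau)=1$, such that each $\tau_\kappa$ consists of $(\dim\kappa)$-faces. Then some $\kappa$ satisfies
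\[ |\tau_\kappa|\ge2^{N-1}(2N)^{-\dim\kappa}. \]
\end{lem}
\begin{proof}
We first show that for $p\ge1$, every cycle $\xi$ of $p$-faces in $Q$ equals $\partial\mu$ for a set $\mu$ of $(p-1)$-faces with $|\mu|\le|\xi|$. In each factor, independently name the two endpoints $o,o'$ in random order. Define $h(e)=o'$ and $g(o)=o+o'$, with $h$ and $g$ zero on the other cells. Then $\partial h+h\partial=1+g$. Thus
\[ H=\sum_{i=1}^Ng^{\otimes(i-1)}\otimes h\otimes1^{\otimes(N-i)}\qquad\text{satisfies}\qquad\partial H+H\partial=1+g^{\otimes N}. \]
As $g^{\otimes N}\xi=0$, we get $\partial H\xi=\xi$. On a single face, only the term for which $i$ is the first position of $e$ can be nonzero. That term has weight $2^{i-1}$ with probability $2^{-(i-1)}$, and otherwise vanishes. So $\mathbb E|H\xi|\le|\xi|$, which proves the claim.

Let $a_p$ be the largest $|\tau_\kappa|$ with $\dim\kappa=p$. We eliminate the terms of dimension $p=N,\dots,1$ in turn. When no terms of dimension above $p$ remain, $\partial\tau=0$ implies $\partial\tau_\kappa=0$ for every $\kappa$ of dimension $p$. Write $\tau_\kappa=\partial\mu_\kappa$ as above, and add $\partial\sum_\kappa\mu_\kappa\otimes\kappa$ to $\tau$. This removes the terms of dimension $p$ and preserves the hypotheses. A cell of $I^{\otimes N}$ occurs in the boundary of at most $N$ cells. So the largest weight in dimension $p-1$ increases by at most $N$ times the largest weight just removed.

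At the end, each remaining $\tau_\kappa$ is a cycle of corners of weight at most $\sum_pN^pa_p$. Such a cycle is either empty or contains all $2^N$ corners. Since $\theta(\tau)=1$, one of them is nonempty. Hence $\sum_pN^pa_p\ge2^N$, which is impossible if $a_p<2^{N-1}(2N)^{-p}$ for all $p$.
\end{proof}

\subsection{Frustration makes every repair heavy}
Consider the following game. A referee picks a uniformly random incident pair $v\in e$, and sends $v$ to Alice and $e$ to Bob. Alice returns $a\in\Sigma$ and Bob returns a bit. They win if the bit is $\pi_{e,v}(a)$. On a frustrated instance the value is at most $1-\eta/2$.

The parallel repetition theorem~\cite{Raz,Hol} says that for a two-player game of value at most $1-\delta$, the value of $N$ parallel copies is at most $2^{-\gamma N}$, where $\gamma>0$ depends only on $\delta>0$ and the sizes of the answer sets. Fix this absolute constant $\gamma$ for our game, and put
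\[ P=\left\lfloor\frac{\gamma N}{6\log2N}\right\rfloor. \]

\begin{lem}\label{lem:heavy}
If the instance is frustrated and $N$ exceeds an absolute constant, then every $t\in(w\omega)^{\otimes N}+\im\partial$ in $Y^{\otimes N}$ has $|t|>2^Pm^N$.
\end{lem}
\begin{proof}
Suppose $|t|\le2^Pm^N$. We construct a strategy for the repeated game.

Say that a cell of $Y^{\otimes N}$ has \emph{type} $(p,p')$ if $p$ of its factors lie over edges and $p'$ of its labels are arcs. The map $\partial$ lowers $p'-p$ by one, and all cells of $(w\omega)^{\otimes N}$ have $p=p'$. Deleting the cells of $t$ with $p\ne p'$ therefore keeps $t$ in the same coset. We assume this has been done.

\emph{Step 1: choose Bob's answer.} For an edge $e=uv$, define $r_e:Y\to Q_1\otimes I$ by
\[ (u,\kappa)\mapsto u\otimes\pi_{e,u}\kappa,\qquad(v,\kappa)\mapsto v\otimes\pi_{e,v}\kappa,\qquad(e,\kappa)\mapsto e\otimes\kappa, \]
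and send all other cells to zero. This is a chain map. It takes each cell to zero or to a single cell of the same type. For $\be\in E^N$, let $r_\be=\bigotimes_ir_{e_i}$ and $\tau^\be=r_\be t$. The corners of the cube are now the tuples $\bv$ with $v_i\in e_i$ for all $i$. Given Bob's question $\be$, Alice's question is a uniformly random corner.

The vector $w\omega$ has exactly one cell over each vertex, and its label is a point. Hence $\theta(\tau^\be)=\theta(r_\be(w\omega)^{\otimes N})=1$. Lemma~\ref{lem:cube} gives a cell $\kappa(\be)$, of some dimension $p(\be)$, with
\begin{equation}\label{eq:popular}
|\tau^\be_{\kappa(\be)}|\ge2^{N-1}(2N)^{-p(\be)}.
\end{equation}
Bob reads $\kappa(\be)$ as a bit string, answering $0$ wherever it has an arc.

\emph{Step 2: bound the dimension.} Since $|E|=m\Delta/2$, a cell of type $(p,p)$ has nonzero image under a random $r_\be$ with probability at most
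\[ (1/|E|)^p(\Delta/|E|)^{N-p}=(2/m)^N\Delta^{-p}. \]
So the expected number of cells of this type in $\tau^\be$ is at most $2^{N+P}\Delta^{-p}$. By~\eqref{eq:popular} and Markov's inequality,
\[ \Pr[p(\be)=p]\le2^{P+1}(2N/\Delta)^p=2^{P+1}6^{-p}. \]
Summing over $p>P$ shows that $p(\be)\le P$ with probability at least $1/2$.

\emph{Step 3: give Alice a list.} Let $\mathcal L(\bv)$ consist of those cells of $t$, of type $(p,p)$ with $p\le P$, whose $i$th factor lies over $v_i$ or over an edge at $v_i$ for every $i$. A cell belongs to at most $2^P$ lists. The graph is regular, so $\bv$ is uniform and $\mathbb E|\mathcal L(\bv)|\le4^P$.

Call a cell of $\mathcal L(\bv)$ \emph{correct} for $\be$ if $r_\be$ maps it to $F\otimes\kappa(\be)$ for some face $F$. Let $\mathcal E$ be the event that a correct cell exists. Suppose $p(\be)\le P$. For every face $F$ in $\tau^\be_{\kappa(\be)}$, some cell of $t$ maps to $F\otimes\kappa(\be)$, and that cell is on the list of every corner of $F$. A corner lies in at most $N^p$ faces of dimension $p$. By~\eqref{eq:popular}, these faces therefore cover at least a $\frac12(2N)^{-2P}$ fraction of the corners. We conclude that
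\[ \Pr[\mathcal E]\ge\tfrac14(2N)^{-2P}. \]

\emph{Step 4: play the game.} Alice picks a uniformly random cell from her list, and answers arbitrarily if the list is empty. Where the chosen cell has a factor $(v_i,[a])$, she answers $a$. In the other coordinates, of which there are at most $2P$, she answers with independent uniform labels.

If her cell is correct, she wins every coordinate of the first kind, since there $\kappa(\be)$ has the factor $[\pi_{e_i,v_i}(a)]$. She wins all the others with probability at least $(3/7)^{2P}\ge6^{-P}$. By Cauchy--Schwarz, the winning probability is at least
\[ 6^{-P}\,\mathbb E\!\left[\frac{1_{\mathcal E}}{|\mathcal L(\bv)|}\right]\ge6^{-P}\frac{\Pr[\mathcal E]^2}{\mathbb E|\mathcal L(\bv)|}\ge\frac{24^{-P}(2N)^{-4P}}{16}\ge\frac{2^{-5\gamma N/6}}{16}, \]
where we read $0/0$ as $0$ and use $2N\ge24$. For $N>24/\gamma$ this exceeds $2^{-\gamma N}$, a contradiction.
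\end{proof}

\subsection{The depth lower bound}
\begin{proof}[Proof of Theorem~\ref{thm:detailed}]
Let $D=\lfloor cN/\log^2N\rfloor$, with $c>0$ small enough that
\begin{equation}\label{eq:D}
4(62N)^{2D}\le2^P
\end{equation}
for all large $N$. Let $n_0=2\dim A\le2(N+1)(31Nm)^N$. Take $\ket\psi$ to be $160\cdot8^Dn_0^2$ copies of $\ket S$, with $16N^3-1$ further qubits in state $\ket0$ for each qubit of each copy. These further qubits serve as the workspace in Fact~\ref{fact:add}. The size and time bounds follow, and Section~\ref{sec:yes} proves the satisfiable case.

Now suppose the instance is frustrated, and fix a circuit of depth at most $D$. We verify the conditions of Lemma~\ref{lem:cone} for $C=T^{-1}(z)$ on any one copy, regarding all other qubits as ancillas.

Choose independent uniform labelings $\lambda^1,\dots,\lambda^N$. Let $b$ be the repair~\eqref{eq:repair} with $w_i=w_{\lambda^i,0}$ and $s_i=s_{\lambda^i,0}$, which Lemma~\ref{lem:hom} permits. We have
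\[ w_{\lambda,0}\,\omega=\sum_v(v,[\lambda_v])+\sum_{e\text{ violated by }\lambda}(e,\iota),\qquad s_{\lambda,0}\,\omega=\sum_v(v,\bar\lambda_v). \]
For uniform $\lambda$, any given cell belongs to a given one of these vectors with probability at most $4/7<2^{-1/2}$. So a coordinate of $b$ at level $j$ is nonzero with probability at most $2^{-j/2}$.

Let $\Lambda_0$ be the set of coordinates at levels $j\le2D$ that are nonzero in $b$ with positive probability. Every other coordinate is nonzero with probability less than $2^{-D}$. Since $|F_i|\le2^D$, a union bound proves (a).

At level $j$, the last $N-j$ factors in~\eqref{eq:repair} equal $\omega$, which has weight $m$. Thus
\[ |\Lambda|\le4^D|\Lambda_0|\le4^D\sum_{j=0}^{2D}2(31Nm)^jm^{N-j}\le4(62N)^{2D}m^N\le2^Pm^N, \]
by~\eqref{eq:D}. By~\eqref{eq:last} and Lemma~\ref{lem:heavy}, every repair has larger weight. This proves (b). Lemmas~\ref{lem:cone} and~\ref{lem:amp} now bound the fidelity on the copies of $\ket S$, and hence the fidelity with $\ket\psi$, by $0.01$.
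\end{proof}

\section{Hardness of learning and testing}
A \emph{$(d,D)$-learner} receives copies of an $n$-qubit state prepared in depth at most $d$ without ancillas. With probability at least $2/3$, it outputs a circuit of depth at most $D$, possibly with ancillas, that has fidelity at least $1/2$ with the state. Trace distance at most $1/2$ implies this fidelity. A \emph{$(d,D)$-tester} uses copies to distinguish, with bounded error, such states from states with which all circuits of depth at most $D$ have fidelity at most $0.01$. The next theorem contains Theorem~\ref{thm:main} and Corollary~\ref{cor:test}.

\begin{thm}\label{thm:learning}
\begin{enumerate}
\item Let $d$ be a sufficiently large constant. The $(d,2^{d/7})$ testing problem is $\mathsf{NP}$-hard for explicitly given stabilizer states. A polynomial time $(d,2^{d/7})$-learner or tester implies $\mathsf{NP}\subseteq\mathsf{BQP}$. This holds even if it is given a graph, of degree bounded in terms of $d$, on which the shallow circuit is promised to act.
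\item Let $0<\epsilon<1$. A quasi-polynomial time $(7\log\log n,(\log n)^{1-\epsilon})$-learner or tester gives bounded-error quasi-polynomial time quantum algorithms for all of $\mathsf{NP}$.
\end{enumerate}
\end{thm}
\begin{proof}
For the first part, take $N=2^{\lfloor(d-13)/6\rfloor}$ in Theorem~\ref{thm:detailed}. Then $6\log N+13\le d$, and $cN/\log^2N\ge2^{d/7}$ for large $d$. Since $N$ is constant, the reduction takes polynomial time and $\mathcal G$ has bounded degree. Fact~\ref{fact:pcp} gives $\mathsf{NP}$-hardness.

For the second part, take $N$ to be a power of two with $N=\Theta((\log m)^{2/\epsilon})$. Then $N\le\log n\le O(N^{1+\epsilon/2})$. For large $m$ this gives $6\log N+13\le7\log\log n$ and $(\log n)^{1-\epsilon}\le cN/\log^2N$. Time quasi-polynomial in $n$ is quasi-polynomial in $m$.

In both parts the reduction supplies a circuit for $\ket\psi$, so we can produce copies of it. A tester then decides the instance directly. Given a learner, run it up to its time bound, and reject unless it returns a circuit of the allowed depth. Run that circuit, and measure $\ket\psi\!\bra\psi$ on its output by undoing the circuit from the reduction. A satisfiable instance passes with probability at least $1/3$. A frustrated instance passes with probability at most $0.01$, whatever the learner does. This gap survives approximating the returned gates and can be amplified by repetition.
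\end{proof}

\end{document}
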